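# Recurrent learning on paths with orthogonal, Lorentz, and symplectic symmetries: vectors suffice, or no tensor order does

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent model driven by the increments of a time series is invariant under reparameterization, and the most it can retain about its input is the path signature, a sequence of tensors of every order. We determine which orders the hidden state needs in order to retain this information when the model is also equivariant. For the orthogonal group, vectors suffice. A fixed sequence of vector states, gated only by their inner products, determines the entire signature. This strengthens the Hambly–Lyons uniqueness theorem and gives a universal equivariant architecture. For the Lorentz and symplectic groups in dimension at least four, no finite order suffices, regardless of the number of channels and the nonlinearities. In general, for a closed group of volume-preserving matrices, order one suffices if the group is compact or the dimension is two, and no finite order suffices for smooth models otherwise. For the Lorentz group, vector states become universal again on paths that start timelike.

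## 1 Introduction

Time series from the physical sciences often have two symmetries. A change of coordinates acts on the values of the series through a matrix group, and a change of clock acts by reparameterization. The path signature (Chen, 1958) respects both and can be updated as data arrive. However, its $k$-th level has $d^k$ entries.

For finitely many input vectors, high-order hidden tensors are unnecessary. Gregory, Tonelli-Cueto, Marshall, Lee and Villar (2026), extending Villar et al. (2021), write every equivariant polynomial from vectors to tensors using scalar functions of inner products. Tensors appear only in the output, and the formula is the same for the orthogonal, Lorentz, and symplectic groups. They use it to predict the signature from $n$ samples. That predictor stores all the samples, has about $n^k$ terms, and is tied to the sampling times.

We ask whether a model can combine the two advantages: read the path once, be exactly invariant under reparameterization, and hold only vectors or other tensors of low order. The three groups give different answers.

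**Our Contributions.**

- For $O(d)$, vector states gated by inner products determine the signature (Theorem 1). With the readout of Gregory et al. they are universal (Corollary 1). The number of vectors needed to approximate a signature tensor is independent of the dimension and of the number of samples (Corollary 2).
- We classify the closed volume-preserving groups for which a bounded order suffices (Theorem 2).
- For the Lorentz and symplectic groups, we construct a loop with at most $12w^2$ edges that no model of order $w$ can remember, although a polynomial invariant detects it (Theorem 3). For $d\ge4$ this requires no differentiability.
- Lorentz-equivariant vector states are universal on paths that start timelike, including worldlines of massive particles (Theorem 4).

**Related work.** Our models are the neural controlled differential equations of Kidger et al. (2020). Cirone et al. (2024) show that stacking simple gated recurrences recovers the signature. Such constructions read individual coordinates of the path, which an equivariant model cannot do. Vector-valued hidden features appear in Deng et al. (2021). Dym & Maron (2021) prove universality on point clouds using hidden tensors of unbounded order.

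Diehl & Reizenstein (2019) construct invariants of the signature, and Diehl et al. (2023) construct invariants that determine it up to $O(d)$. These are functions of signature tensors of all orders.

Closest to Theorem 1 is the theorem of Hambly & Lyons (2010) that the signature determines a path of bounded variation up to tree-like pieces. We borrow their height functions and shortest representatives. We also borrow the idea of integrating polynomial one-forms along a lifted path from Boedihardjo et al. (2016). See Le Donne & Züst (2019) and Schachermayer et al. (2026) for other treatments. The hyperbolic development is an $O(d)$-equivariant model of order one, and Lyons & Xu (2017) use it to recover piecewise linear paths. Theorem 1 assumes only finite length. Its new step shortens a path by deleting a piece and *rotating the past*.

The commutator words in our lower bound are classical (Magnus, 1935; Elkasapy & Thom, 2015). What we prove is that equivariance makes them invisible.

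## 2 Definitions

A *path* is a Lipschitz map $x:[0,T]\to\mathbb R^d$ with $x_0=0$. We write $x_{s,t}$ for its restriction to $[s,t]$ translated to the origin, $x*y$ for concatenation, and $[v_1,\dots,v_n]$ for the polygon with edges $v_1,\dots,v_n$.

**Definition 1 (Signature).** The signature $S(x)$ is the sequence with $S_0(x)=1$ and
$$S_k(x)=\int_{t_1<\dots<t_k}dx_{t_1}\otimes\cdots\otimes dx_{t_k}.$$
A path is *reduced* if $t\mapsto S(x_{0,t})$ is injective.

We use the following standard facts (Lyons et al., 2007). The signature is invariant under reparameterization and commutes with linear maps. It satisfies $S(x*y)=S(x)S(y)$ in the tensor algebra, so pieces of reduced paths are reduced. A product of coordinates of $S$ is a linear combination of coordinates of $S$. Iterated integrals are continuous under uniform convergence with bounded Lipschitz constants.

For $G\subset GL(\mathbb R^d)$ and a homomorphism $\chi:G\to\{\pm1\}$, let $\mathcal T_k(\mathbb R^d,\chi)$ be $(\mathbb R^d)^{\otimes k}$ with the action $\chi(g)g^{\otimes k}$. A *state space of order $w$* is a finite direct sum $H$ of such spaces with $k\le w$. The number of summands is unrestricted.

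**Definition 2 (Recurrent model).** A $G$-equivariant recurrent model of order $w$ is an equation
$$dh_t=\Phi(h_t)\,dx_t$$
on such a space $H$. The initial state $h_0$ is fixed by $G$. The map $\Phi:H\to\mathrm{Hom}(\mathbb R^d,H)$ is locally Lipschitz and satisfies $\Phi(g\cdot h)(gv)=g\cdot(\Phi(h)v)$. We require a solution for every path and denote the final state by $h(x)$. The model is *smooth* if $\Phi$ is $C^\infty$.

The final state of a smooth model depends only on $S(x)$ (Hambly & Lyons, 2010). Conversely, $(S_0,\dots,S_w)$ is the state of a model of order $w$ for every $G$. So the smooth models of all orders together retain exactly the signature.

**Definition 3 (Complete order).** Order $w$ is *complete* for $G$ if, whenever $S(x)\ne S(y)$, some smooth $G$-equivariant model of order $w$ has $h(x)\ne h(y)$.

When $G$ is $O(s,d-s)$ or $Sp(d)$, we write $\langle\cdot,\cdot\rangle$ for its bilinear form and $\theta$ for the corresponding invariant 2-tensor. The contraction $\iota_k^G$ uses the form to pair index $i$ of a $2k$-tensor with index $k+i$, for $i=1,\dots,k$.

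## 3 $O(d)$-equivariant recurrent models

Fix a sequence $q_1=1,q_2,q_3,\dots$ of monomials in variables $\Gamma_{ab}$, $a,b\ge1$, such that every monomial occurs and $q_j$ involves only indices $a,b<j$. Repetitions are allowed, so such a sequence exists.

**Definition 4 (Vector signature).** Given a symmetric bilinear form and a path $x$, define recursively
$$v^j_t=\int_0^t q_j(\Gamma_s)\,dx_s,\qquad \Gamma_t=\big(\langle v^a_t,v^b_t\rangle\big)_{a,b\ge1}.\tag{1}$$
The *vector signature* $z(x)=(v^1,v^2,\dots)$ is the sequence of final values, and $\Gamma(x)$ is its Gram matrix.

The first $N$ equations form a smooth equivariant model of order one. It has no trainable parameters, and its formula does not depend on $d$.

**Theorem 1.** *For a Euclidean inner product on $\mathbb R^d$:*

*(a) $z(x)=z(y)$ if and only if $S(x)=S(y)$.*

*(b) Every path has the same signature as a reduced path. Along a reduced path, $t\mapsto\Gamma_t$ is injective.*

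The proof is in Appendix A. The difficulty is that the model has no coordinate frame and must build one from the path. A general Lipschitz path has no first edge to start from, and later motion could cancel the vectors accumulated so far.

**Example 1.** We have $v^1=x$. Take $q_2=\Gamma_{11}$, so that $v^2=\int|x|^2dx$. On the square $[e_1,e_2,-e_1,-e_2]$ the first state returns to zero, while $v^2=e_2-e_1$. The loop is detected without storing its area tensor.

To produce tensors, we apply Corollary 1 of Gregory et al. to finitely many of the final states:
$$\sum_{t=0}^{\lfloor k/2\rfloor}\sum_{\pi}\sum_{J\in\{1,\dots,N\}^{k-2t}}p_{t,\pi,J}\big((\langle v^a,v^b\rangle)_{a,b\le N}\big)\,\big(v^{J_1}\otimes\cdots\otimes v^{J_{k-2t}}\otimes\theta^{\otimes t}\big)^\pi.\tag{2}$$
Here $\pi$ permutes the $k$ indices and the $p_{t,\pi,J}$ are polynomials.

By a *compact set of paths* we mean a set $K$ of paths on $[0,1]$ that has a common Lipschitz constant and is closed under uniform convergence. A *$G$-target* on $K$ is a continuous map $f:K\to(\mathbb R^d)^{\otimes k}$ such that $f(y)=g\cdot f(x)$ whenever $g\in G$ and $S(y)=g\cdot S(x)$.

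**Corollary 1.** *On a compact set of paths, the uniform limits of the models (2) are exactly the $O(d)$-targets.*

When the target is the signature itself, one model works in all dimensions.

**Corollary 2.** *For every $k$ and $\varepsilon>0$ there are $N$ and polynomials $p_J$ such that, for every $d$ and every path in $\mathbb R^d$ of length at most one,*
$$\Big\|S_k(x)-\sum_{J\in\{1,\dots,N\}^k}p_J\big((\langle v^a,v^b\rangle)_{a,b\le N}\big)\,v^{J_1}\otimes\cdots\otimes v^{J_k}\Big\|_F\le\varepsilon .$$

The hidden state therefore consists of $N(k,\varepsilon)\,d$ numbers. Both corollaries are proved in Appendix B.

## 4 Generalizations to other groups

**Theorem 2.** *Let $d\ge2$ and let $G\subset GL(\mathbb R^d)$ be a closed subgroup with $|\det g|=1$ for all $g\in G$. If $G$ is compact or $d=2$, then order one is complete for $G$. Otherwise no order is complete for $G$.*

Among the groups $O(s,d-s)$ and $Sp(d)$, the least complete order is thus one for $O(d)$, $O(1,1)$ and $Sp(2)$, and there is none for the others.

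The compact case follows from Theorem 1, because a compact group preserves an inner product. It includes tensor-valued series such as strain histories, with $\mathbb R^d$ the space of input tensors. The negative statement is proved in Appendix C and the planar case in Appendix D.

For the Lorentz and symplectic groups the obstruction is stronger. A *memory of order $w$* is a family of continuous equivariant functions $m[v_1,\dots,v_n]$, $n\ge0$, with values in one state space of order $w$, such that
$$m[P,0,Q]=m[P,Q]=m[P,v,-v,Q]\tag{3}$$
for all lists of vectors $P,Q$. The final state of a recurrent model on polygons is a memory, since it is a composition of flows.

**Theorem 3.** *Let $d\ge4$, and let $G$ be $Sp(d)$ or $O(s,d-s)$ with $0<s<d$. For every $w\ge1$ there are a closed polygon $\omega$ with at most $12w^2$ edges and an integer $k$ with the following properties.*

*(a) Every memory of order $w$ takes the same value on $\varepsilon\omega$, $\varepsilon\in\mathbb R$, as on the empty polygon. Hence every recurrent model of order $w$ satisfies $h(\varepsilon\omega*y)=h(y)$ for all paths $y$.*

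*(b) The $G$-invariant polynomial $I(x)=\iota^G_k(S_{2k}(x))$ satisfies $I(\varepsilon\omega*y)\ne I(y)$ for generic polygons $y$ with at least $k$ edges and all sufficiently small $\varepsilon\ne0$.*

No readout of a model of order $w$ can therefore approximate $I$, even on this set of two paths. Also, distinguishing the signatures of all polygons with $n$ edges requires order $\Omega(\sqrt n)$. The proof is in Appendix C.

**Example 2.** In Minkowski space let $e=(1,1,0,0)$ and $u=(0,0,0,1)$. After reading $[e,u,e,-u,-e,u,-e,-u]$, every Lorentz-equivariant model with scalar and vector states is back in its initial state.

**Remark 1.** For $Sp(d)$, the cancellation rule in (3) can be replaced by invariance under subdivision: $m[P,v,cv,Q]=m[P,(1+c)v,Q]$ for $c\ge0$. So the symplectic obstruction also covers updates that are nonlinear in the velocity, such as analogues of arc length.

The loop in Theorem 3 is placed at the beginning of the path. For the Lorentz group, a condition on the beginning removes the obstruction. Call $v$ timelike if $\langle v,v\rangle>0$, in signature $(1,d-1)$. A path *starts timelike* if it has the same signature as a reduced path whose velocity lies, almost everywhere on some initial interval, in one of the two open timelike cones. The rest of the path is unrestricted.

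**Theorem 4.** *Use the Minkowski form in (1) and (2). On a compact set of paths that start timelike, the uniform limits of the models (2) are exactly the $O(1,d-1)$-targets.*

The proof is in Appendix E.

## 5 Discussion

One inner-product formula serves the orthogonal, Lorentz, and symplectic groups when all samples are available at once. For recurrent models in dimension at least three, compactness decides between order one and unbounded order.

We give no explicit bound on $N(k,\varepsilon)$, and we do not treat paths of infinite length. The lower bounds are worst-case statements and do not exclude small average error under a particular distribution. They also do not apply to models that read an external clock, which gives up reparameterization invariance.

## References

- H. Boedihardjo, X. Geng, T. Lyons, D. Yang. The signature of a rough path: uniqueness. *Adv. Math.* 293, 2016.
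- K.-T. Chen. Integration of paths—a faithful representation of paths by noncommutative formal power series. *Trans. AMS* 89, 1958.
- N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi, T. Lyons. Theoretical foundations of deep selective state-space models. *NeurIPS*, 2024.
- C. Deng et al. Vector neurons: a general framework for SO(3)-equivariant networks. *ICCV*, 2021.
- J. Diehl, R. Preiß, M. Ruddy, N. Tapia. The moving-frame method for the iterated-integrals signature: orthogonal invariants. *Found. Comput. Math.* 23, 2023.
- J. Diehl, J. Reizenstein. Invariants of multidimensional time series based on their iterated-integral signature. *Acta Appl. Math.* 164, 2019.
- N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.
- A. Elkasapy, A. Thom. On the length of the shortest non-trivial element in the derived and the lower central series. *J. Group Theory* 18, 2015.
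- R. Goodman, N. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.
- W. G. Gregory, J. Tonelli-Cueto, N. F. Marshall, A. S. Lee, S. Villar. Tensor learning with orthogonal, Lorentz, and symplectic symmetries. *ICLR*, 2026. arXiv:2406.01552.
- B. Hambly, T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.* 171, 2010.
- P. Kidger, J. Morrill, J. Foster, T. Lyons. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.
- E. Le Donne, R. Züst. Space of signatures as inverse limits of Carnot groups. arXiv:1910.04589, 2019.
- T. Lyons, M. Caruana, T. Lévy. *Differential Equations Driven by Rough Paths.* Springer, 2007.
- T. Lyons, W. Xu. Hyperbolic development and inversion of signature. *J. Funct. Anal.* 272, 2017.
- W. Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. *Math. Ann.* 111, 1935.
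- W. Schachermayer, J. Teichmann, V. Tissot-Daguette. An elementary proof of the Hambly–Lyons uniqueness theorem. arXiv:2609.12283, 2026.
- S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal: equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.

## A Proof of Theorem 1

By induction, each $v^j$ is a linear function of the signature, so $S$ determines $z$. For the converse we allow paths in any real separable Hilbert space, which Corollary 2 will need.

Gram matrices carry the product topology. Let $\mu^x=\Gamma_*(dx)$ be the pushforward of the vector measure $\dot x_t\,dt$ under $t\mapsto\Gamma_t$. It has compact support, and its moments are $\int q_j\,d\mu^x=v^j$. By the Stone–Weierstrass theorem,
$$z(x)=z(y)\quad\Longrightarrow\quad\mu^x=\mu^y.\tag{4}$$

Enumerate the rationals in $[0,1]$ as $t_1,t_2,\dots$. Let $\mathcal K$ be the set of 1-Lipschitz paths $[0,1]\to\ell^2$ with $x_{t_i}\in\mathrm{span}(e_1,\dots,e_i)$ for all $i$. A diagonal argument shows that $\mathcal K$ is compact under uniform convergence. By Gram–Schmidt, every 1-Lipschitz path on $[0,1]$ is carried into $\mathcal K$ by a linear isometry of its closed span.

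Call a unit-speed path *simple* if $t\mapsto\Gamma_t$ is injective. Let $\ell(\Gamma)$ be the infimum of the lengths of paths with final Gram matrix $\Gamma$.

**Lemma 1.** *For every path $x$ there is exactly one simple path $\gamma$ with $z(\gamma)=z(x)$. It has length $\ell(\Gamma(x))$ and lies in the closed span of the vectors in $z(x)$.*

*Proof of Theorem 1.* Parameterize $x$ by arc length. Let $\gamma^t$ be the simple path with $z(\gamma^t)=z(x_{0,t})$, and let $\eta(t)=\ell(\Gamma_t)$ be its length. Appending $x_{s,t}$ to $\gamma^s$ produces the state $z(x_{0,t})$. Appending the reverse of $x_{s,t}$ to $\gamma^t$ produces $z(x_{0,s})$. Hence $\eta$ is 1-Lipschitz.

Initial pieces of simple paths are simple, so $\ell(\Gamma(\gamma^t_{0,r}))=r$. Apply (4) to $\gamma^t$ and $x_{0,t}$, and evaluate both measures on $\{\ell\le r\}$. This set meets the union of the two Gram curves in a compact set. We obtain
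$$\gamma^t_r=\int_0^t\mathbf 1[\eta(u)\le r]\,dx_u\qquad(0\le r\le\eta(t)).$$
Consequently,
$$\gamma^s\text{ and }\gamma^t\text{ agree on }\big[0,\ \min\nolimits_{[s,t]}\eta\big].\tag{5}$$

Put $\delta=t-s$. By (5), $\gamma^s=\alpha*\beta$ and $\gamma^t=\alpha*\beta'$, where $\beta,\beta'$ have length at most $\delta$. Since $v^1$ is the endpoint of a path, $\gamma^s$ ends at $x_s$ and $\gamma^t$ ends at $x_t$. So $\beta*x_{s,t}$ and $\beta'$ have the same first signature level. Their higher levels are $O(\delta^2)$. Thus, at each fixed level and uniformly in $s,t$,
$$S(\gamma^t)-S(\gamma^s)S(x_{s,t})=S(\alpha)\big(S(\beta')-S(\beta*x_{s,t})\big)=O(\delta^2).$$
The function $D(t)=S(\gamma^t)S(x_{0,t})^{-1}$ therefore satisfies $D(t)-D(s)=O(\delta^2)$ at each level, so it is constantly $1$. Hence
$$S(x_{0,t})=S(\gamma^t).\tag{6}$$
The right side is determined by $z(x_{0,t})$, which proves (a).

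Simple paths in $\mathbb R^d$ are reduced, because $S$ determines $\Gamma$. This gives the first assertion of (b). Now let $x$ be reduced, and suppose $\eta(t_1)\ge\eta(t_2)$ for some $t_1<t_2$. The minimum $c$ of $\eta$ on $[t_1,t_2]$ is attained at some $t>t_1$. Since $\eta(0)=0$, there is a last $s\le t_1$ with $\eta(s)=c$, and $\eta\ge c$ on $[s,t]$. By (5), $\gamma^s=\gamma^t$, so (6) contradicts reducedness. Thus $\ell(\Gamma_t)$ is strictly increasing, and $\Gamma$ is injective. ∎

*Proof of Lemma 1.* By compactness of $\mathcal K$ and scaling, some unit-speed path $\gamma:[0,L]\to\ell^2$ with $\Gamma(\gamma)=\Gamma(x)$ has length $L=\ell(\Gamma(x))$.

Suppose $\Gamma_s=\Gamma_t$ along $\gamma$ for some $s<t$. Then $v^j_s\mapsto v^j_t$ extends to an isometry of closed spans. Extend it to a linear isometry $g:\ell^2\to\ell^2\oplus\ell^2$ by sending the orthogonal complement into the second summand. By equivariance, $z(g\gamma_{0,s})=z(\gamma_{0,t})$. The system (1) is autonomous, so
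$$(g\gamma_{0,s})*\gamma_{t,L}$$
has the same final state as $\gamma$. It is shorter, a contradiction. So $\gamma$ is simple.

A continuous linear functional that vanishes on all the final vectors of $\gamma$ annihilates $\mu^\gamma$. Since $\Gamma$ is injective, it annihilates $\dot\gamma$ almost everywhere. So $\gamma$ lies in the closed span of those vectors. Applying the isometry from this span onto the closed span of $z(x)$, we may assume $z(\gamma)=z(x)$.

For uniqueness, note that the total variation of $\mu^\gamma$ is $\Gamma_*(dt)$ when $\gamma$ is simple. Its support is the arc $\Gamma([0,L])$, which starts at $0$. The point $\Gamma_r$ is the end of the initial subarc of mass $r$, and $\gamma_r$ is the value of $\mu^\gamma$ on that subarc. So $\mu^\gamma$ determines $\gamma$, and (4) applies. ∎

**Remark 2.** By (5), $|x_t-x_s|\le\eta(s)+\eta(t)-2\min_{[s,t]}\eta$. If $z(x)=0$, then $\eta$ vanishes at both ends, and this is Hambly and Lyons's definition of a tree-like path. The proof therefore recovers their theorem without using it.

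## B Proofs of Corollaries 1 and 2

**Lemma 2.** *Let $f$ be continuous on $K$, where $K$ is a compact set of paths or $K=\mathcal K$. Suppose that for each $x\in K$ some expression $P_x$ of the form (2) satisfies $\|P_x-f\|<\varepsilon$ on $\{y\in K:\Gamma(y)=\Gamma(x)\}$. Then a finite combination of the $P_x$, with coefficients polynomial in $\Gamma$, is within $2\varepsilon$ of $f$ on $K$.*

*Proof.* The set $\{\|P_x-f\|\ge\varepsilon\}$ is compact, and its image under $\Gamma$ omits $\Gamma(x)$. The complements of these images form an open cover of $\Gamma(K)$. Take a finite subcover and a subordinate partition of unity $(\rho_i)$. Then $\sum_i\rho_i(\Gamma)P_{x_i}$ is within $\varepsilon$ of $f$. Approximate each $\rho_i$ by a polynomial. ∎

*Proof of Corollary 1.* The models are targets, and so are their uniform limits. Conversely, let $f$ be a target, fix $x\in K$, and let $E$ be the span of $z(x)$. Lemma 1 and Theorem 1 give two facts:

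(i) $E$ is nondegenerate, $E^\perp$ is definite, and $S(x)$ is the signature of a path in $E$.

(ii) If $y\in K$ and $\Gamma(y)=\Gamma(x)$, then $S(y)=g\cdot S(x)$ for some $g$ in the group.

By (i), $O(E^\perp)$ fixes $S(x)$, and hence fixes $f(x)$. The invariant tensors of an orthogonal group are spanned by index permutations of powers of its invariant 2-tensor (Goodman & Wallach, 2009, Theorem 5.3.3). Decomposing $(E\oplus E^\perp)^{\otimes k}$, we see that $f(x)$ is a combination of permuted products of vectors in $E$ and copies of $\theta_{E^\perp}=\theta-\theta_E$.

Since $\theta_E\in E\otimes E$, some expression $P_x$ of the form (2), with constant coefficients, has $P_x(x)=f(x)$. By (ii), $P_x=f$ on the whole fiber of $\Gamma$ through $x$. Apply Lemma 2. ∎

*Proof of Corollary 2.* The error is unchanged by reparameterizations and linear isometries, so it suffices to work on $\mathcal K$. For $x\in\mathcal K$, let $\gamma$ be its simple path. By Lemma 1 and (6), $S_k(x)=S_k(\gamma)$ is within $\varepsilon/2$ of a finite linear combination $P_x$ of products $v^{J_1}\otimes\cdots\otimes v^{J_k}$.

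If $\Gamma(y)=\Gamma(x)$, an isometry $g$ of closed spans takes $z(x)$ to $z(y)$. Then $z(g\gamma)=z(y)$, so $g$ takes $S_k(x)$ to $S_k(y)$. Thus $P_x$ has the same error at $y$ as at $x$. Apply Lemma 2. ∎

## C Proofs of the lower bounds

The main idea is that an equivariant function of bounded order has bounded degree along a direction that the group contracts. We state this as a lemma, deduce the lower bounds, and then prove it.

**Lemma 3.** *In each case below there are independent vectors $u,e$, depending only on $G$, with the following property. If $F:(\mathbb R^d)^n\to H$ is equivariant, $H$ has order $w$, and $\alpha\in\mathbb R^n$, then*
$$y\mapsto F(\alpha_1u+y_1e,\dots,\alpha_nu+y_ne)$$
*is a polynomial of degree at most $w$.*

*(a) $G$ is closed, noncompact and volume-preserving, $d\ge3$, and $F$ is $C^{w+1}$.*

*(b) $G$ is as in Theorem 3, and $F$ is continuous.*

*Proof of Theorem 3 and of the negative part of Theorem 2.* Let $m$ be a memory of order $w$, smooth in case (a). A word in the letters $\mathsf u^{\pm1},\mathsf e^{\pm1}$ defines a polygon with edges $\pm\varepsilon u,\pm\varepsilon e$. By (3), $m$ descends to the free group on $\mathsf u,\mathsf e$. Extend it linearly to the real group algebra.

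Let $\mathcal J$ be the two-sided ideal generated by $\mathsf e-1$. The ideal $\mathcal J^{w+1}$ is spanned by the elements
$$g_0(\mathsf e-1)g_1\cdots(\mathsf e-1)g_{w+1},$$
where the $g_i$ are words. On such an element, $m$ is a finite difference of order $w+1$ in the lengths of $w+1$ edges parallel to $e$. It vanishes by Lemma 3. So $m(\omega)=m(1)$ for every word $\omega\in1+\mathcal J^{w+1}$.

Define $a_0=\mathsf e$, $b_0=\mathsf{ueu}^{-1}$, and
$$a_{i+1}=a_ib_ia_i^{-1}b_i^{-1},\qquad b_{i+1}=a_ib_i^{-1}a_i^{-1}b_i.$$
These words have length at most $3\cdot4^i$. They lie in $1+\mathcal J^{2^i}$, because
$$aba^{-1}b^{-1}-1=\big((a-1)(b-1)-(b-1)(a-1)\big)a^{-1}b^{-1}.$$

The words $a_0,b_0$ do not commute. If $a_i,b_i$ do not commute, they freely generate a free subgroup. In these generators, $a_{i+1}b_{i+1}$ and $b_{i+1}a_{i+1}$ are different reduced words. By induction, $a_i\ne1$ for all $i$.

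Choose $i$ with $w<2^i\le2w$, and let $\omega$ be the polygon of $a_i$ with edges $\pm u,\pm e$. It is closed and has at most $12w^2$ edges. This proves Theorem 3(a).

Write $a_i$ as an alternating product of $r$ nonzero powers of $\mathsf u$ and $\mathsf e$. In $S_r(\omega)$, the coefficient of the corresponding alternating product of $u$ and $e$ is the product of the exponents. So $S(\omega)\ne1$, and order $w$ is not complete.

For Theorem 3(b), let $k\ge1$ be minimal with $S_k(\omega)\ne0$. Then
$$I(\varepsilon\omega*y)-I(y)=\varepsilon^k\,\iota_k^G\big(S_k(\omega)\otimes S_k(y)\big)+O(\varepsilon^{k+1}).$$
The pairing is nondegenerate. The tensors $S_k(y)$ span $(\mathbb R^d)^{\otimes k}$, since the coefficient of $c_1\cdots c_k$ in $S_k[c_1v_1,\dots,c_kv_k]$ is $v_1\otimes\cdots\otimes v_k$. So the leading coefficient is a nonzero polynomial in the edges of $y$. ∎

*Proof of Lemma 3(a).* Take $g_i\in G$ with $\|g_i\|\to\infty$. Since $|\det g_i|=1$, also $\|g_i^{-1}\|\to\infty$. Because $d\ge3$, one of $g_i,g_i^{-1}$ has second smallest singular value at most one, and we may assume it is $g_i$. So there are orthonormal vectors $u_i,e_i$ with
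$$|g_iu_i|\le1,\qquad |g_ie_i|=\|g_i^{-1}\|^{-1}=:\tau_i\to0.$$
Pass to a subsequence with $(u_i,e_i)\to(u,e)$. By equivariance,
$$F(\alpha u_i+ye_i)=g_i^{-1}\cdot F(\alpha\,g_iu_i+y\,g_ie_i).$$
For fixed $\alpha,y$, the argument on the right stays bounded. A derivative of order $w+1$ in $y$ contributes a factor $O(\tau_i^{w+1})$, while $g_i^{-1}$ has norm at most $\tau_i^{-w}$ on $H$. In the limit, all derivatives of order $w+1$ of $y\mapsto F(\alpha u+ye)$ vanish. ∎

*Proof of Lemma 3(b).* Let $B_J$ be the space of binary forms of degree $J$ in $\xi=(X,Y)$, with $SL_2(\mathbb R)$ acting by $(g\cdot p)(\xi)=p(\xi g)$.

In the symplectic case, choose a symplectic plane $N\subset\mathbb R^d$ and put $\kappa=1$. In the orthogonal case, choose a nondegenerate indefinite subspace $N$ of dimension three and put $\kappa=2$. Identify $N$ with $B_\kappa$, so that the form becomes a multiple of the determinant or of the discriminant. Then $SL_2(\mathbb R)$ acts through $G$, trivially on $N^\perp$. Take $e=X^\kappa$ and any nonzero $u\in N^\perp$.

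Under this action $H$ is a sum of spaces $B_J$ with $J\le\kappa w$. After fixing $\alpha$ and projecting to a summand, we may assume that $F:B_\kappa^n\to B_J$ is continuous and $SL_2(\mathbb R)$-equivariant. The substitutions $Y\mapsto Y+cX$ fix $e$, so
$$F(yX^\kappa)=\varphi(y)X^J$$
for some continuous $\varphi:\mathbb R^n\to\mathbb R$.

For $p\in B_\kappa^n$ and $s>0$, let $p^{(s)}(X,Y)=p(X,s^2Y)$. Since $\mathrm{diag}(s,s^{-1})\cdot p^{(s)}=s^\kappa p$, we have
$$s^{-J}F(s^\kappa p)(1,0)=F(p^{(s)})(1,0).\tag{7}$$
As $s\to0$, $p^{(s)}\to p(1,0)X^\kappa$, so the right side tends to $\varphi(p(1,0))$. Replacing $p$ by $g\cdot p$ gives
$$s^{-J}F(s^\kappa p)(\xi)\longrightarrow\varphi(p(\xi))\qquad\text{for every }\xi\ne0.$$

A pointwise limit of forms of degree $J$ is such a form. Taking $p=yX^\kappa+y'X^{\kappa-1}Y$ and $\xi=(1,c)$ shows that $c\mapsto\varphi(y+cy')$ is a polynomial of degree at most $J$, for all $y,y'$. Hence $\varphi$ is a polynomial. Finally, (7) with $p=yX^\kappa$ gives $\varphi(s^\kappa y)=s^J\varphi(y)$, so $\deg\varphi\le J/\kappa\le w$. ∎

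*Proof of Remark 1.* In the symplectic case, $u$ lies in a symplectic plane orthogonal to $e$, so Lemma 3(b) also holds with $u$ and $e$ exchanged. Suppose $v$ and all edges of $P,Q$ are multiples of $u$ or $e$. Both sides of the subdivision identity are then polynomials in $c$, so it holds at $c=-1$. These are the only cancellations used above. ∎

## D Proof of Theorem 2 in the plane

Write $v\wedge v'=\det(v,v')$. Starting from the constant $1$, repeatedly form the vector and scalar states
$$v^b=\int b\,dx,\qquad\int a\,(v^b\wedge dx),$$
where $a,b$ are monomials in scalar states already constructed. Under matrices with $|\det g|=1$, these transform as vectors and scalars with character $1$ or $\det$. Any finitely many of them belong to a smooth triangular model of order one.

Let $\sigma_t\in\mathbb R^{\mathbb N}$ list the scalar states, and let $\mathcal A$ be the algebra of polynomials in them. By the product rule, $\mathcal A$ contains $v^a\wedge v^b$ and is closed under $(a,c)\mapsto\int a\,dc$. As in (4), the vector states at time $t$ determine the measure $\mu_t=\sigma_*(dx|_{[0,t]})$, and their span is the span of its values. Call the dimension of this span the *rank* at $t$. Having rank two is an open condition that depends only on $\sigma_t$.

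All states are functions of the signature. By Theorem 1(b), it suffices to recover a reduced path $x:[0,L]\to\mathbb R^2$, up to reparameterization, from its final states.

**Step 1: arcs are determined by their endpoints.** For $a,c\in\mathcal A$, the integral $\int_s^ta\,dc$ is the increment of a fixed element of $\mathcal A$. So the measures $\sigma_*(dc|_{[s,t]})$ depend only on $(\sigma_s,\sigma_t)$. They change sign when these points are exchanged, and vanish when they coincide.

If $\sigma$ is injective on $(s,t)$, the union of the supports of these measures is dense in $\sigma([s,t])$. Hence $\sigma_s\ne\sigma_t$, and the set $\sigma([s,t])$ is determined by these two points.

It follows that local injectivity on $(s,t)$ implies injectivity on $[s,t]$. Indeed, if injectivity failed on a compact subinterval, a closest pair of times with equal values would contradict the previous paragraph. The same paragraph then handles the endpoints.

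**Step 2: $\sigma$ is locally injective at times of rank two.** Let $v=v^a$ and $v'=v^{a'}$ be independent on a compact interval. With $c=\int v\wedge dx$ and $c'=\int v'\wedge dx$, we have
$$dx=\frac{v'\,dc-v\,dc'}{v\wedge v'},\qquad dv=a\,dx,\qquad dv'=a'\,dx.$$
This is a linear system for $(v,v')$, driven by $c,c'$, whose coefficients are continuous functions of $\sigma$.

On this interval, the continuous functions of $\sigma_t$ form a uniformly closed algebra. By polynomial approximation, it is stable under integration against $dc$ and $dc'$. By Picard iteration it contains the coordinates of $v$ and $v'$. By induction on the level it then contains the coordinates of $S(x_{0,t})$. Since $x$ is reduced, $\sigma$ is injective on the interval.

**Step 3: the rank never drops from two.** Call $(s,t)$ an *excursion* if the rank is two on it and at most one at both endpoints. By Steps 1 and 2, $\sigma$ maps $[s,t]$ injectively onto an arc $A$ from $p=\sigma_s$ to $p'=\sigma_t$.

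Let $\mu_s$ and $\mu_t$ take values in lines $\Lambda$ and $\Lambda'$. These lines must differ. Otherwise $\mu_t-\mu_s=\sigma_*(dx|_{[s,t]})$ would force $\dot x\in\Lambda$, and the rank would stay at most one. Splitting $dx$ along $\Lambda\oplus\Lambda'$ gives
$$\mu_s=-\sigma_*(dx^\Lambda|_{[s,t]}),\qquad\mu_t=\sigma_*(dx^{\Lambda'}|_{[s,t]}).\tag{8}$$
Moreover $p'\in\operatorname{supp}\mu_s$. Otherwise $dx^\Lambda$ would vanish on some $[r,t]$ with $s<r<t$, and $\mu_r$ would take values in $\Lambda'$.

Let $t^*$ be the least time such that $\sigma=p$ on $[t^*,s]$. The rank at $t^*$ is at most one, and $\mu_{t^*}=\mu_s$ away from $p$. So $p'\in\operatorname{supp}\mu_{t^*}$, and in particular $t^*>0$. On some interval $[t^*-\delta,t^*]$, the curve $\sigma$ avoids a neighborhood of $p'$. During that time the restriction of $\mu_r$ to this neighborhood is constant and nonzero. Hence, at each time of rank at most one in the interval, the line is $\Lambda$.

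Suppose such a time $r<t^*$ exists. No excursion lies in $[r,t^*]$, because its two lines would coincide. So all vector states, including $x$, remain in $\Lambda$ on $[r,t^*]$. Then $\sigma$ is constant there, contradicting the choice of $t^*$.

Thus $t^*$ ends an earlier excursion. Its arc contains $p$, and by (8) it contains $\operatorname{supp}\mu_{t^*}\ni p'$. By Step 1 it contains $A$. Repeating the argument gives infinitely many disjoint excursions whose arcs contain both $p$ and $p'$. This contradicts uniform continuity of $\sigma$, so there are no excursions.

**Step 4: recovery.** By Step 3 there is $s\in[0,L]$ such that the rank is at most one on $[0,s]$ and two on $(s,L]$.

Put $c=\int x\wedge dx$. Where $x\ne0$ in $[0,s]$, write $v^c=\lambda x$ with $\lambda$ locally Lipschitz. Then $(c-\lambda)\dot x=\dot\lambda x$. Almost everywhere on the set where $\dot c\ne0$, this gives $\lambda=c$ and $\dot\lambda=0$. But $\dot\lambda=\dot c$ almost everywhere on $\{\lambda=c\}$. Hence $x\wedge\dot x=0$ almost everywhere on $[0,s]$, and $x$ moves along rays from the origin.

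Since $x$ is reduced, $x_{0,s}$ is a single straight segment, and $\sigma=0$ on it. On $[s,L]$, $\sigma$ is injective. The final scalars determine the arc $\sigma([s,L])$ by Step 1, and the final vectors determine $\mu_L$. The atom of $\mu_L$ at $0$ is $x_s$, and its values on the initial subarcs are the points $x_t$, $t\ge s$, in order. This determines $x$ up to reparameterization. ∎

## E Proof of Theorem 4

It suffices to establish facts (i) and (ii) of Appendix B, since the proof of Corollary 1 then applies unchanged. Let $x:[0,L]\to\mathbb R^d$ be reduced, with velocity in one timelike cone almost everywhere on $[0,\epsilon]$.

Let $\nu_t$ be the pushforward under $\Gamma\times\Gamma$ of the measure $\langle\dot x_a,\dot x_b\rangle\,da\,db$ on $[0,t]^2$. Its moments $\int q_i\otimes q_j\,d\nu_t$ are the entries of $\Gamma_t$, so $\Gamma_t$ determines $\nu_t$. We will use that a subspace containing a timelike vector is nondegenerate and has definite orthogonal complement.

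**Lemma 4.** *The map $t\mapsto\Gamma_t$ is injective on $[0,L]$.*

*Proof of Theorem 4.* By Lemma 4 and the argument in Lemma 1, the vectors in $z(x)$ span the same subspace as $x$. It contains a timelike vector, which gives (i).

Let $y$ be another reduced path of this kind, with $\Gamma(y)=\Gamma(x)$. The two paths have the same final measure $\nu$. By nondegeneracy, $\int|\langle\dot x_a,\dot x_b\rangle|\,db>0$ whenever $\dot x_a\ne0$. So the first marginal of $|\nu|$ has the entire Gram arc of $x$ as its support, and likewise for $y$.

The two arcs therefore coincide. Both start at $0$, so their parameterizations differ by an increasing homeomorphism $\phi$. Evaluating $\nu$ on products of initial subarcs gives
$$\langle x_s,x_t\rangle=\langle y_{\phi(s)},y_{\phi(t)}\rangle .$$
Both spans are nondegenerate, so $x_t\mapsto y_{\phi(t)}$ defines a linear isometry between them. By Witt's extension theorem it extends to some $g\in O(1,d-1)$. Then $S(y)=g\cdot S(x)$, which is (ii). ∎

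*Proof of Lemma 4.* The entry $\langle x_t,x_t\rangle$ increases strictly on $[0,\epsilon]$. Let $t_0\ge\epsilon$ be maximal such that $\Gamma$ is injective on $[0,t_0)$.

If $\Gamma_s=\Gamma_{t_0}$ for some $s<t_0$, then $\nu_s=\nu_{t_0}$. Injectivity gives $\langle\dot x_a,\dot x_b\rangle=0$ for almost all $a\in(s,t_0)$ and $b\in(0,t_0)$. By nondegeneracy, $x$ is constant on $[s,t_0]$, which is impossible. So $\Gamma$ is injective on $[0,t_0]$.

Suppose $t_0<L$. Fix $t_1\in(0,\epsilon)$ and put $u=x_{t_1}$, a timelike vector. Choose $T>t_0$ so that $\Gamma((t_1,T])$ is disjoint from $\Gamma([0,t_1])$. We show that on $[t_1,T]$ the model simulates the Euclidean model in the rest frame of $u$.

For a bounded Borel function $a$ on $C=\Gamma([0,T])$, put $v^a_t=\int_0^ta(\Gamma)\,dx$. The function
$$\langle v^a_t,v^b_t\rangle=\int a\otimes b\;d\nu_t$$
is continuous in $t$ and depends only on $\Gamma_t$. By compactness of $[0,T]$, it is a continuous function of $\Gamma_t\in C$. If $a_0$ is the indicator of $\Gamma([0,t_1])$, then $v^{a_0}_t=u$ on $[t_1,T]$.

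The form
$$(v,v')_u=\frac{2\langle v,u\rangle\langle v',u\rangle}{\langle u,u\rangle}-\langle v,v'\rangle$$
is positive definite. Let $\tilde v^j_t$ and $\tilde\Gamma_t$ be given by (1) for this form and the path $x_{t_1,t}$, and set them to zero for $t\le t_1$.

We claim that each $\tilde v^j$ equals $v^{a_j}$ for some bounded Borel function $a_j$. Suppose this holds for indices below $j$. In the numerator of $(\tilde v^a,\tilde v^b)_u$ we may replace $u$ by $v^{a_0}$. So the entries of $\tilde\Gamma_t$ with indices below $j$ are continuous functions of $\Gamma_t$, and $a_j=(1-a_0)\,q_j(\tilde\Gamma)$ proves the claim.

Thus $\tilde\Gamma_t$ is a function of $\Gamma_t$. The path $x_{t_1,T}$ is reduced, so $\tilde\Gamma$ is injective on $[t_1,T]$ by Theorem 1(b). Hence $\Gamma$ is injective on $[t_1,T]$, and therefore on $[0,T]$. This contradicts the choice of $t_0$. ∎
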